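\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\supp}{\operatorname{supp}}

\title{Characterizations of Invariant Faces of Convex Sets\\ under Actions of Polycyclic and Discrete Linear Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proper face of a convex set in a real vector space can be described by a generalized semispace, by a compatible total preorder, and by the sign of a step-affine function. We ask for which groups $G$ these objects can be chosen invariant whenever $G$ acts affinely and preserves the set and the face. For any group this is equivalent to the existence of common left convolution multiples in the semigroup of finitely supported probability measures on $G$. For virtually polycyclic groups and for discrete subgroups of $GL_n(\R)$ we give a complete answer. Such a group has the property if and only if, modulo a finite normal subgroup, it has a finite normal series with free abelian factors of finite rank on which every element acts with positive real eigenvalues. This class contains groups of exponential growth and omits the infinite dihedral group.
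\end{abstract}

\section{Introduction}

Vector spaces in this paper are real, have arbitrary dimension and carry no topology. An action of a group on a vector space $X$ is an action by affine bijections.

A convex subset $F$ of a convex set $Q\subset X$ is a \textit{face} if it contains the endpoints of each segment of $Q$ whose relative interior it meets. It is \textit{proper} if $\varnothing\ne F\ne Q$. A \textit{halfspace} is a convex set with convex complement. A \textit{generalized semispace} generated by an affine manifold $M$ is a maximal convex set disjoint from $M$. A total preorder $\preceq$ on $X$ is \textit{compatible} if translations and multiplications by positive numbers preserve it. The set of its least elements in $Q$ is denoted by ${\rm Min}(Q\mid\preceq)$.

A \textit{step-affine function} is built from a linearly ordered family of affine functions: at each point it takes the value of the first member that does not vanish there, or zero if all vanish. It is \textit{regular} if it has a zero. We need only one fact about these functions \cite[Theorem~4.1]{GS}. A nonempty proper subset $S\subset X$ is a generalized semispace generated by $M$ if and only if $S=\{u>0\}$ and $M=\{u=0\}$ for a regular step-affine function $u$.

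Mart\'inez-Legaz \cite{ML} described the faces of finite-dimensional convex sets as sets of lexicographic minima. D\'iaz Mill\'an and Roshchina \cite{DR} asked for an infinite-dimensional version. Gorokhovik \cite{Gor} gave three: a proper face is cut out by a generalized semispace, is the set of minima of a compatible total preorder, and is the zero set in $Q$ of a step-affine function nonnegative on $Q$.

The semispace in \cite{Gor} comes from Zorn's lemma and need not inherit the symmetries of $Q$ and $F$. Sometimes no choice does. Let the infinite dihedral group, generated by $s\mapsto-s$ and $s\mapsto 1-s$, act on the space of affine functions of $s$. Let $Q$ be the ray of nonnegative constants and $F=\{0\}$. Each of the functions $s$ and $s-\frac12$ is sent to its negative by a reflection. An invariant compatible total preorder therefore makes both equivalent to $0$. Their difference is then equivalent to $0$ too, and ${\rm Min}(Q\mid\preceq)\ne F$. This leads to the question studied here: for which groups do the three characterizations hold invariantly, for all actions on all vector spaces?

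\begin{definition}\label{def1}
A group $G$ is \textit{triangular} if it has normal subgroups $1=H_0\subset H_1\subset\dots\subset H_r=G$ such that each $A_i=H_i/H_{i-1}$ is free abelian of finite rank, and conjugation by each $g\in G$ has only positive real eigenvalues on each $A_i$.
\end{definition}

Examples are the finitely generated torsion-free nilpotent groups and the groups $\Z^n\rtimes_A\Z$ for matrices $A\in GL_n(\Z)$ with positive eigenvalues. The latter have exponential growth unless $A$ is unipotent.

Theorem~\ref{thA} reduces the question, for an arbitrary group, to an equation between positive elements of the group algebra. The main result, Theorem~\ref{thC}, answers it for all virtually polycyclic groups and all discrete subgroups of $GL_n(\R)$, in particular for all groups of integer matrices. Among these, the invariant characterizations hold exactly for the groups that are triangular modulo a finite normal subgroup.

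The closest earlier results concern the fixed ray, or Tychonoff, property: every linear action on a cone with a compact base fixes a ray. It was studied by Furstenberg \cite{Fur}, Conze and Guivarc'h \cite{CG} and Grigorchuk \cite{Gri}. Starkov \cite{Sta} obtained a criterion for it in virtually polycyclic and discrete linear groups; see also Monod \cite{Mon} for fixed points in cones. In our setting a fixed ray corresponds to one linear functional, the first step of a lexicographic description. Here there is no compactness, a first step need not exist, and the whole preorder must be invariant. On the algebraic side, a group algebra without zero divisors has nonzero common left multiples exactly when the group is amenable (Tamari, Bartholdi and Kielak; see \cite{Bar}). We need multipliers with nonnegative coefficients, and amenability does not suffice for this.

Several ideas in the proof have known sources. The alternative between positive characters and initial forms is modelled on the theorem of Einsiedler and Tuncel \cite{ET} for $\Z^n$. The Artin--Rees argument follows Roseblade \cite{Ros}. The stability of initial modules adapts Gr\"obner fan arguments \cite{MR,Sik}. For groups of exponential growth, initial forms have to be taken with respect to affine actions on the line that contain dilations. The role of such actions for polycyclic groups goes back to Plante \cite{Pla}.

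\section{Some properties of groups with common positive multiples}

Let $\R G$ be the group algebra of $G$. Let $P(G)$ be the set of its nonzero elements with nonnegative coefficients. We say that $G$ \textit{has common positive multiples} if
\begin{equation}\label{ore}
\text{for all }\mu,\nu\in P(G)\text{ there are }\alpha,\beta\in P(G)\text{ with }\alpha\mu=\beta\nu .
\end{equation}
After normalization, this is a statement about convolution of finitely supported probability measures.

A \textit{module} is a left $\R G$-module. An element $x$ of a module is \textit{balanced} if $\mu x=0$ for some $\mu\in P(G)$. A \textit{$G$-cone} is a nonempty invariant convex cone in a module that does not contain $0$. If $x$ is not balanced, then $P(G)x$ is a $G$-cone.

\begin{proposition}\label{pr1}
Property \eqref{ore} passes to subgroups and quotients. It passes from $G/T$ to $G$ when $T$ is a locally finite normal subgroup. If $G$ satisfies \eqref{ore}, then

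$(i)$ the balanced elements of any module form a submodule;

$(ii)$ the elements of finite order form a locally finite normal subgroup;

$(iii)$ if $H'\subset H$ are normal subgroups and $A=H/H'$ is free abelian of finite rank, then each $g\in G$ has only positive real eigenvalues on $A$.
\end{proposition}

\textit{Proof.} For a quotient, lift $\mu,\nu$ and project the equality. For a subgroup, restrict $\alpha\mu=\beta\nu$ to a left coset that meets the support, and translate. Now let $G/T$ satisfy \eqref{ore}. Lifting the multipliers gives $\alpha\mu-\beta\nu\in\sum_j(\tau_j-1)\R G$ with finitely many $\tau_j\in T$. The sum of the elements of the finite group generated by the $\tau_j$ annihilates this difference from the left.

$(i)$ If $\mu x=\nu y=0$, a common positive multiple of $\mu$ and $\nu$ annihilates $x+y$. Also $\mu g^{-1}$ annihilates $gx$.

$(ii)$ Let $\mu,\nu$ be the sums of the elements of two finite subgroups. The support of a common positive multiple is finite and invariant under right multiplication by both subgroups. Hence they generate a finite group, and $(ii)$ follows.

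$(iii)$ Passing to a subgroup of $G/H'$, assume that $G$ is generated by $A$ and $g$. Let $\zeta\notin(0,\infty)$ be an eigenvalue. Choose a nonzero homomorphism $f:A\to\mathbb C$ with $f(gag^{-1})=\zeta f(a)$. Let $a\in A$ act on $\mathbb C$ as translation by $f(a)$, and $g$ as multiplication by $\zeta$. This defines an action of $G$, because a relation $g^n=a\in A$ forces $\zeta^n=1$ and $f(a)=0$.

Consider the module of real-valued affine functions on $\mathbb C=\R^2$. Some convex combination of powers of $\zeta$ vanishes, so every linear function $\varphi$ is balanced. By $(i)$, so is the constant function $a^{-1}\varphi-\varphi=\varphi(f(a))$. This constant is nonzero for suitable $a$ and $\varphi$, and a nonzero constant is not balanced. \hfill$\square$

\section{The characterization of invariant faces by common multiples}

\begin{theorem}\label{thA}
For any group $G$ the following statements are equivalent. In $(a)$--$(d)$ the space $X$ and the action of $G$ on it are arbitrary. In $(a)$--$(c)$, $Q\subset X$ is any invariant convex set and $F$ is any invariant proper face of $Q$.

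$(a)$ There are an invariant affine manifold $M$ and an invariant generalized semispace $S$ generated by $M$ with $Q\subset S\cup M$ and $F=Q\cap M$.

$(b)$ There is an invariant compatible total preorder $\preceq$ on $X$ with $F={\rm Min}(Q\mid\preceq)$.

$(c)$ There is a regular step-affine function $u$ with invariant sign such that $u\ge0$ on $Q$ and $F=\{x\in Q\mid u(x)=0\}$.

$(d)$ For any disjoint nonempty invariant convex sets $C_1,C_2\subset X$ there is an invariant halfspace that contains $C_1$ and misses $C_2$.

$(e)$ $G$ has common positive multiples.
\end{theorem}

\textit{Proof.} The equivalence of $(a)$ and $(c)$ follows from \cite[Theorem~4.1]{GS}, quoted above.

$(e)\Rightarrow(a)$. Fix $x_0\in F$. Let $V$ be the quotient of $X$ by ${\rm aff}F-x_0$, and let $\pi(x)\in V$ be the class of $x-x_0$. Then $V$ is a module and $\pi$ is equivariant. The set $Q\setminus F$ is convex and misses ${\rm aff}F$ \cite[Proposition~1]{Gor}. Hence $\pi(Q\setminus F)$ generates a $G$-cone. By Zorn's lemma it lies in a maximal $G$-cone $K$.

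If $x\notin K$, the invariant convex cone generated by $K$ and $x$ contains $0$. Thus $\mu x\in(-K)\cup\{0\}$ for some $\mu\in P(G)$. If also $-x\notin K$, then $\nu x\in K\cup\{0\}$ for some $\nu\in P(G)$. A common positive multiple of $\mu$ and $\nu$ then annihilates $x$. Consequently $V$ is the disjoint union of $K$, $-K$ and the submodule $Z$ of balanced elements.

Put $S=\pi^{-1}(K)$ and $M=\pi^{-1}(Z)$. If $x\notin S\cup M$, then $2x_0-x\in S$, and the midpoint of these two points lies in $M$. So $S$ is a generalized semispace generated by $M$, and $(a)$ holds.

$(a)\Rightarrow(b)$. Let $x\preceq y$ mean that $y-x$ belongs to the recession cone of $S$. It is shown in \cite[Section~4]{Gor} that this is a compatible total preorder with $F={\rm Min}(Q\mid\preceq)$. It is invariant because $S$ is.

$(b)\Rightarrow(d)$. For the linear part of the action, $C_2-C_1$ generates a $G$-cone $K$. Apply $(b)$ to the face $\{0\}$ of $K\cup\{0\}$. We get an invariant compatible total preorder with $c_1\prec c_2$ for all $c_i\in C_i$. The set $\{x\mid x\preceq c_1\text{ for some }c_1\in C_1\}$ is the required halfspace.

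$(d)\Rightarrow(e)$. Suppose that $P(G)\mu$ and $P(G)\nu$ are disjoint, where $\mu$ and $\nu$ have coefficient sum one. Separate these sets in $X=\R G$ by an invariant halfspace. Either it or its complement contains $1$, hence the convex hull of $G$, hence both $\mu$ and $\nu$. This is a contradiction. \hfill$\square$

\section{Eigenfunctionals and level functions on invariant cones}

A \textit{positive character} is a homomorphism into the multiplicative group $(0,\infty)$. A \textit{line action} is an action on $\R$ by maps $g\cdot s=\lambda(g)s+b(g)$ with $\lambda(g)>0$. We put $g\cdot(-\infty)=-\infty$. For $q\in\R G$ we write
\[
q[s]=\max\{g\cdot s\mid g\in\supp q\},\qquad 0[s]=-\infty .
\]

Let $K$ be a $G$-cone. An \textit{eigenfunctional} on $K$ is a nonzero linear function $\ell$ on $K-K$, nonnegative on $K$, with $\ell(gx)=\chi(g)\ell(x)$ for a positive character $\chi$. A \textit{level function} for a given line action is a function $v:K\to[-\infty,\infty)$, not identically $-\infty$, such that
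\[
v(x+y)=\max\{v(x),v(y)\},\qquad v(cx)=v(x)\ \ (c>0),\qquad v(gx)=g\cdot v(x).
\]
An element $u\in K$ is a \textit{$G$-unit} if for each $x\in K$ there is $\mu\in P(G)$ with $\mu u-x\in K$. In that situation
\begin{equation}\label{dom}
0\le\ell(x)\le\chi(\mu)\ell(u),\qquad v(x)\le\mu[v(u)].
\end{equation}
So $\ell(u)>0$ and $v(u)$ is finite. By \eqref{dom}, a supremum, upper limit or ultrafilter limit of level functions is again a level function, provided their values at $u$ are bounded above and the result is finite at $u$. In an ultrafilter limit the line actions may vary, as long as they converge.

Subgroups of triangular groups are triangular. We write $h(G)$ for the Hirsch length, the sum of the ranks of the $A_i$. A subgroup of infinite index has smaller Hirsch length \cite{Seg}. We also need two elementary facts.

\smallskip
(F1) \textit{Let $H,N$ be subgroups of a triangular group, with $N$ normalizing $H$. For $b\in\Hom(H,\R)$ and $g\in N$ put $b^g(h)=b(ghg^{-1})$. Then $b\mapsto b^g$ has positive eigenvalues. For fixed $N$, only finitely many characters $\lambda$ satisfy $b^g=\lambda(g)b$ $(g\in N)$ for some such $H$ and some $b\ne0$.}

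Indeed, the subspaces $\{b\mid b=0\text{ on }H\cap H_i\}$ form an $N$-invariant chain whose factors are subquotients of the spaces $\Hom(A_i,\R)$. These spaces have finitely many composition factors.

\smallskip
(F2) \textit{Let $T$ be an operator with positive eigenvalues on a finite-dimensional space, and let $x\neq0$. Then $T^jx/|T^jx|$ converges to an eigenvector as $j\to\infty$. If $\{T^jx\mid j\in\Z\}$ is bounded, then $Tx=x$.}

Both statements follow from the Jordan form.

\begin{proposition}\label{pr2}
Let $G$ be triangular and let $K$ be a $G$-cone with a $G$-unit. Then $K$ has an eigenfunctional, or a level function for a line action of $G$ without a common fixed point.
\end{proposition}

\textit{Proof.} We use induction on $h(G)$. Let $u$ be a $G$-unit. If $G$ is trivial, $u$ is an algebraic interior point of $K$ in $K-K$, and the Hahn--Banach theorem gives an eigenfunctional. Otherwise write $G=N\rtimes\langle t\rangle$ with $t$ of infinite order.

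Let $K_j$ be the set of $x\in K$ such that $\mu u-x\in K$ for some $\mu\in P(G)$ supported in $\bigcup_{i\le j}Nt^i$. If $u\notin K_{-1}$, then $v(x)=\inf\{j\mid x\in K_j\}$ is a level function for the action in which $Nt^i$ translates by $i$, and we are done. The same applies with $t^{-1}$ in place of $t$.

In the remaining case there are $\mu_\pm\in P(G)$ with $\mu_\pm u-u\in K$, supported in $Nt^{\pm1}\cup\dots\cup Nt^{\pm m}$ for some $m$. Put $u'=u+tu+\dots+t^{m-1}u$. Induction on $j$ in both directions shows that for each $j\in\Z$ there is $\mu\in P(N)$ with $\mu u'-t^ju\in K$. Thus $u'$ is an $N$-unit, and we rename it $u$. Since $N$ is normal, every $t^ju$ is an $N$-unit. The induction hypothesis now applies to $N$.

For a positive character $\lambda$ of $N$, the functions $b$ for which $g\cdot s=\lambda(g)s+b(g)$ is a line action of $N$ form a finite-dimensional space. Let $C_\lambda$ be the set of those $b$ that admit a level function with $v(u)=0$. It is invariant under positive scaling, and ultrafilter limits show that it is closed. Put $b^t(g)=b(tgt^{-1})$.

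\smallskip
\textit{Case 1: $C_1$ contains a nonzero element.} If $v$ is a level function for $b\in\Hom(N,\R)$, then $x\mapsto v(tx)-v(tu)$ is one for $b^t$. By (F1) and (F2) there is a nonzero $b\in C_1$ with $b^t=\kappa b$, $\kappa>0$. Let $v$ be a level function for $b$, and put $a_j=v(t^ju)$. Each function $x\mapsto\kappa^{-j}v(t^jx)$ is a level function for $b$. Applying \eqref{dom} to the $N$-units $u$ and $tu$ gives a constant $c_0$ with
\[
|a_{j+1}-a_j|\le c_0\kappa^j\qquad(j\in\Z).
\]

Suppose $\kappa\ne1$. Replacing $t$ by $t^{-1}$ if necessary, assume $\kappa>1$. Then $\kappa^{-j}a_j$ is bounded for $j\ge0$. Hence $v_*(x)=\limsup_{j\to\infty}\kappa^{-j}v(t^jx)$ is a level function for $b$, and $v_*(tx)=\kappa v_*(x)$. Setting $t\cdot s=\kappa s$ extends the action to $G$, as required.

Suppose $\kappa=1$. For $\varepsilon>0$ let $j_\varepsilon$ maximize $a_j-\varepsilon j^2$. Then
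\[
a_{j_\varepsilon+i}-a_{j_\varepsilon}\le2\varepsilon j_\varepsilon i+\varepsilon i^2\qquad(i\in\Z),
\]
and $i=\pm1$ gives $|2\varepsilon j_\varepsilon|\le c_0+\varepsilon$. Along an ultrafilter with $\varepsilon\to0$, let $c=\lim2\varepsilon j_\varepsilon$ and $w(x)=\lim\,(v(t^{j_\varepsilon}x)-a_{j_\varepsilon})$. Then $w(u)=0$ and $w(t^iu)\le ci$. So $v_*(x)=\sup_{i\in\Z}(w(t^ix)-ci)$ is a level function for $b$, and $v_*(tx)=v_*(x)+c$. Set $t\cdot s=s+c$.

\smallskip
\textit{Case 2: $C_1=\{0\}$, and $N$ has an eigenfunctional on $K$.} Let $Y\subset\Hom(N,\R)$ be the set of logarithms of the characters of such eigenfunctionals. It is invariant under $b\mapsto b^{t^{\pm1}}$. It is also bounded. Otherwise take eigenfunctionals $\ell_n$ with $\ell_n(u)=1$ and $r_n=|\log\chi_n|\to\infty$. An ultrafilter limit of $r_n^{-1}\log\ell_n$ would be a level function for a nonzero element of $C_1$.

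By (F2), every element of $Y$ is fixed by $t$. Fix $\log\chi\in Y$. The eigenfunctionals with character $\chi$ and $\ell(u)=1$ form a convex set, compact in the topology of pointwise convergence by \eqref{dom}. The map $\ell\mapsto\ell(t\,\cdot)/\ell(tu)$ sends this set continuously into itself. By the Schauder--Tychonoff theorem it has a fixed point, which is an eigenfunctional for $G$.

\smallskip
\textit{Case 3: $C_1=\{0\}$, and $N$ has a level function for a line action without a common fixed point.} The linear part $\lambda$ of this action is nontrivial, and $C_\lambda\ne\{0\}$.

We claim that $c(\lambda-1)\notin C_\lambda$ for $c\ne0$. A corresponding level function would satisfy $v(u)=0$ and $v(gx)+c=\lambda(g)(v(x)+c)$. If $c>0$, then $\log\max\{v+c,0\}$ is a level function for the translations by $\log\lambda$. If $c<0$, then $v+c<0$ by \eqref{dom}, and $-\log(-v-c)$ is a level function for the translations by $-\log\lambda$. Both contradict $C_1=\{0\}$.

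Let $H=\ker\lambda$, and let $\bar b\in\Hom(H,\R)$ be the restriction of $b$. If $\bar b=0$, the acting maps commute and share the fixed point of a dilation. So the kernel of $b\mapsto\bar b$ is the line $\R(\lambda-1)$. By the claim and compactness there is $c_1$ with
\begin{equation}\label{proper}
|b|\le c_1|\bar b|\qquad(b\in C_\lambda).
\end{equation}
Hence the image $\overline C_\lambda$ of $C_\lambda$ is closed and contains nonzero elements.

For $g\in N$ we have $\bar b^{\,g}=\lambda(g)\bar b$. Thus $\lambda$ and all its conjugates by powers of $t$ lie in the finite set of (F1). By (F2), applied to $\log\lambda$, the character $\lambda$ is fixed by $t$. Therefore $t$ normalizes $H$. Passing from $v$ to $v(t\,\cdot)-v(tu)$ shows that $\overline C_\lambda$ is invariant under $t$.

By (F1) and (F2) there is $b\in C_\lambda$ with $\bar b^{\,t}=\kappa\bar b\ne0$, $\kappa>0$. Then $b^t=\kappa b+c(\lambda-1)$ for some $c$. This identity says that $t\cdot s=\kappa s-c$ extends the action $(\lambda,b)$ to $G$. There is no common fixed point, since $\bar b\ne0$.

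Let $\mathcal V$ be the set of all level functions for this action of $N$. If $w\in\mathcal V$, the function $w-w(u)$ shows that $b+w(u)(\lambda-1)\in C_\lambda$. By \eqref{proper} the numbers $w(u)$ are bounded. The map $w\mapsto t^{-1}\cdot w(t\,\cdot)$ permutes $\mathcal V$. Hence $\sup\mathcal V$ is a level function for $G$. \hfill$\square$

\section{Some properties of modules over polycyclic groups}

Proposition~\ref{pr2} will be applied to a cone that spans only a submodule of $\R G/\R G\mu$. This section relates each of its two alternatives to the whole module.

We use Hall's theorem \cite[Theorem~10.2.7]{Pas}: a ring generated by a left Noetherian subring and a polycyclic group of units normalizing that subring is left Noetherian. Let $\R_\chi$ be the one-dimensional module with positive character $\chi$.

\begin{proposition}\label{pr3}
Let $G$ be triangular. If a finitely generated module $V$ has a subquotient $\R_\chi$, then it has a quotient $\R_{\chi'}$ for some positive character $\chi'$.
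\end{proposition}

\textit{Proof.} We use induction on the length of the series in Definition~\ref{def1}. The case of the trivial group is clear. Twisting $V$ by $\chi^{-1}$, assume that the subquotient $V'/V''$ is the trivial module. Let $A=H_1$, and let $I$ be the augmentation ideal of $\R A$.

The commutative ring $\bigoplus_nI^nz^n$ is Noetherian and is normalized by $G$. By Hall's theorem $\bigoplus_nI^n\R G\,z^n$ is left Noetherian. Hence the submodule $\bigoplus_n(V'\cap I^nV)z^n$ of $\bigoplus_nI^nVz^n$ is finitely generated. For large $n$ this gives $V'\cap I^nV\subset IV'\subset V''$. So $V'/V''$ is a subquotient of $V/I^nV$, and therefore of some $I^jV/I^{j+1}V$. Since $I/I^2\cong A\otimes\R$, the module $I^jV/I^{j+1}V$ is a quotient of
\[
(A\otimes\R)^{\otimes j}\otimes(V/IV).
\]

By the Lie--Kolchin--Mal'cev theorem \cite{Seg}, a subgroup of finite index in $G$ preserves a complete flag in $A\otimes\mathbb C$. A matrix with positive eigenvalues is a polynomial in each of its nonzero powers, so all of $G$ preserves the flag. Thus every composition factor of $A\otimes\R$ is one-dimensional with positive character. It follows that $V/IV$ has a one-dimensional subquotient with positive character. Apply the induction hypothesis to this module over $G/A$. \hfill$\square$

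\smallskip
Fix now a line action of $G$. Let $G$ act freely on a set $\Omega$ with finitely many orbits, and let $\R\Omega$ be the module with vector space basis $\Omega$. A \textit{weight} is an equivariant map $w:\Omega\to\R$. The weight of a nonzero element of $\R\Omega$ is the greatest weight on its support.

Given a total preorder on $\Omega$, the \textit{initial form} of a nonzero $x\in\R\Omega$ is the sum of its terms in the greatest equivalence class that meets its support. For a subspace $L$, let $\ini(L)$ be the span of the initial forms of its elements.

\begin{proposition}\label{pr4}
Let $G$ be polycyclic. Let $w_1,w_2,\dots$ be weights that all have the same level sets, and suppose that the sign of $w_n(\omega)-w_n(\omega')$ is eventually constant for each pair $\omega,\omega'$. Let $\ini_n$ and $\ini_\infty$ refer to the preorders given by $w_n$ and by the eventual signs. Then for every submodule $L\subset\R\Omega$ we have $\ini_n(L)=\ini_\infty(L)$ for all large $n$.
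\end{proposition}

\textit{Proof.} If the line action is trivial, there are finitely many level sets and the preorders eventually coincide. In general, the kernel of the action, the subgroup acting by translations, and $G$ form a series with free abelian factors. It therefore suffices to deduce the assertion for $G$ from the assertion for a normal subgroup $N$ that acts by translations and has $G/N\cong\Z^l$.

Let $G_{[d]}$ consist of the elements whose image in $\Z^l$ has nonnegative coordinates with sum at most $d$. Put $B=\bigoplus_{d\ge0}z^d\,\R G_{[d]}$, where $z$ is a central variable, and call the elements $z^dg$ with $g\in G_{[d]}$ \textit{monomials}. Let $t_1,\dots,t_l\in G$ lift the standard basis of $\Z^l$. The graded ring $B$ is an iterated skew polynomial ring over $\R N$ in $z,zt_1,\dots,zt_l$, so it is left Noetherian.

Choose orbit representatives $e_i\in\Omega$. Put $\Omega_d=\bigcup_iG_{[d]}e_i$ and $L_d=L\cap\R\Omega_d$. The group $N$ has finitely many orbits on $\Omega_d$. Every element of $L$ has a translate in some $L_d$. So it suffices to prove that, for large $n$,
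\begin{equation}\label{alld}
\ini_n(L_d)=\ini_\infty(L_d)\quad\text{for all }d\text{ simultaneously.}
\end{equation}
For each single $d$ this holds by the assertion for $N$.

Both $\widetilde L=\bigoplus z^dL_d$ and $U=\bigoplus z^d\ini_\infty(L_d)$ are submodules of the finitely generated $B$-module $W=\bigoplus z^d\R\Omega_d$. Choose homogeneous generators $f_1,\dots,f_p$ of $\widetilde L$ whose limiting initial forms $\bar f_j$ generate $U$. For large $n$, $\bar f_j$ is also the initial form of $f_j$ for $w_n$. This gives the inclusion $\supset$ in \eqref{alld}.

Let $E=\bigoplus B\epsilon_j$ be the free graded module with $\deg\epsilon_j=\deg f_j$. Give $z^dg\epsilon_j$ the weight of $g\bar f_j$. Define $\partial,\bar\partial:E\to W$ by $\partial\epsilon_j=f_j$ and $\bar\partial\epsilon_j=\bar f_j$. The map $\bar\partial$ preserves degrees and weights. Hence its kernel has finitely many homogeneous generators $y_i$, each supported in one level set. They do not depend on $n$. Let $d_0$ bound their degrees, and fix $n$ so large that, in addition, the equality in \eqref{alld} holds for $d\le d_0$. From now on weights refer to $w_n$.

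Let $\widehat E_d$ and $\widehat W_d$ consist of the formal series of degree $d$ with only finitely many terms of weight above any given real number. The map $\partial$ does not increase weights, so it extends to these spaces.

We use the following property of division. Start with an element of $\widehat E_d$ or $\widehat W_d$. Repeatedly cancel its initial form by subtracting a linear combination of monomial multiples, of the same weight, of members of a fixed finite list of homogeneous series. Then the process stops, or the weights of the remainders tend to $-\infty$. Indeed, $N$ acts by translations, so the monomials of degree at most $d$ have only finitely many linear parts. Hence the gaps between the top weight and the other weights in the subtracted multiples lie in a set $\Delta\subset(0,\infty)$ with finitely many elements below any bound. Each weight that occurs is a weight of a term of the starting series minus a finite sum of elements of $\Delta$. Only finitely many such numbers exceed any given bound.

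Since $\bar\partial y_i=0$, the element $\partial y_i\in\widetilde L$ is zero or has smaller weight than $y_i$. Its degree is at most $d_0$, so the initial form of each remainder in its division by the $f_j$ lies in $U$. The division therefore gives $\partial y_i=\partial y_i'$ for a series $y_i'$ all of whose terms have smaller weight than $y_i$. Thus $\hat y_i=y_i-y_i'$ has initial form $y_i$, and $\partial\hat y_i=0$.

Finally, let $x=\partial y$ be a nonzero homogeneous element of $\widetilde L$, of any degree. As long as the initial form $\bar y$ of $y$ lies in $\ker\bar\partial$, cancel it by multiples of the $\hat y_i$. This does not change $\partial y$, so the weight of $y$ never falls below that of $x$. Hence the process stops, with $\bar\partial\bar y\ne0$. The initial form of $x$ is then $\bar\partial\bar y\in U$. This proves \eqref{alld}. \hfill$\square$

\smallskip
Let $G_0$ denote the stabilizer of $0$ in the line action. For $q\in\R G$, let $q_0$ be the sum of the terms of $q$ that lie in $G_0$.

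\begin{proposition}\label{pr5}
Let $G$ be polycyclic and suppose that $G_0$ has common positive multiples. Let $m$ be a balanced element of a module, and let $m'\in\R G\,m$. Then $(\alpha+p)m'=0$ for some $\alpha\in P(G_0)$ and some $p\in\R G$ with $p[0]<0$.
\end{proposition}

\textit{Proof.} Let $\mu m=0$ with $\mu\in P(G)$, and let $m'=rm$. Put $L=\{(q,q')\in(\R G)^2\mid qm+q'm'=0\}$. For $a\in(-\infty,+\infty]$ put
\[
J(a)=\{q'_0\mid(q,q')\in L,\ q[a]\le0,\ q'[0]\le0\},
\]
where $q[+\infty]\le0$ means $q=0$. These sets decrease as $a$ increases. Let $T$ be the set of $a$ for which $J(a)$ meets $P(G_0)$. We must prove that $+\infty\in T$. Since $(-r,1)\in L$, all sufficiently negative $a$ lie in $T$. Let $a_*=\sup T$.

First we show that $a_*\in T$. Write $(\R G)^2=\R\Omega$ with $\Omega=Ge\sqcup Ge'$. Consider the weights $w^a(ge)=g\cdot a$ and $w^a(ge')=g\cdot0$. Each difference $w^a(\omega)-w^a(\omega')$ is an affine function of $a$. Choose $a_n<a_*$ increasing to $a_*$ and avoiding the zeros of those countably many differences that are not identically zero. Proposition~\ref{pr4} applies to the weights $w^{a_n}$, and $G_0e'$ is one of their level sets. The components of $\ini_n(L)$ and $\ini_\infty(L)$ in this level set are $J(a_n)e'$ and $J(a_*)e'$. So $J(a_*)=J(a_n)$ for large $n$, and $a_*\in T$.

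Suppose that $a_*$ is finite. Take $(q,q')\in L$ with $q[a_*]\le0$, $q'[0]\le0$ and $q'_0\in P(G_0)$. We can arrange that $q[a_*]<0$, as follows. If $q[a_*]=0$, choose $h\in G$ with $h\cdot a_*=0$. The terms $g$ of $q$ with $g\cdot a_*=0$ add up to $\sigma h$ for some $\sigma\in\R G_0$. After replacing $\mu$ by a left translate, $\mu[a_*]=0$, and the corresponding terms of $\mu$ add up to $\nu h$ with $\nu\in P(G_0)$. By Proposition~\ref{pr1}$(i)$, every element of $\R G_0/\R G_0\nu$ is balanced. Hence $\gamma\sigma=\sigma'\nu$ with $\gamma\in P(G_0)$ and $\sigma'\in\R G_0$. The pair $(\gamma q-\sigma'\mu,\ \gamma q')\in L$ has the required properties.

Now $q[a]<0$ also for some $a>a_*$, by continuity. This contradicts the definition of $a_*$. Thus $a_*=+\infty$. \hfill$\square$

\section{The characterization of invariant faces for polycyclic and discrete linear groups}

\begin{theorem}\label{thB}
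Every triangular group has common positive multiples.
\end{theorem}

\textit{Proof.} We use induction on $h(G)$. In a line action without a common fixed point every orbit is infinite. So $G_0$ has infinite index, and it has common positive multiples by the induction hypothesis. The ring $\R G$ has no zero divisors, being an iterated skew Laurent polynomial ring. For $p\in\R G$ we write $p=p^+-p^-$ for the decomposition into positive and negative parts.

\smallskip
\textit{Step 1: for $\nu\in P(G)$ and $r\in\R G$ there are $\alpha\in P(G)$ and $q\in\R G$ with $\alpha r=q\nu$.}

Let $m$ be the class of $1$ in $V=\R G/\R G\nu$. Suppose that $m'=rm$ is not balanced. Then $K=P(G)m'$ is a $G$-cone with $G$-unit $m'$, and Proposition~\ref{pr2} applies.

An eigenfunctional on $K$ would give a subquotient $\R_\chi$ of $V$. By Proposition~\ref{pr3}, $V$ would have a quotient $\R_{\chi'}$. Then $\chi'(\nu)=0$, which is impossible for a positive character.

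So there is a level function $v$ for a line action without a common fixed point. Moving the origin of the line, assume $v(m')=0$. Proposition~\ref{pr5} gives $(\beta+p^+)m'=p^-m'$ with $\beta\in P(G_0)$ and $p[0]<0$. The left side lies in $K$, and $v$ equals $0$ there. The right side is zero, or $v$ is negative there. This contradiction completes Step~1.

\smallskip
\textit{Step 2.} Given $\mu,\nu\in P(G)$, write $\alpha\mu=q\nu$ as in Step~1. It remains to find $\gamma\in P(G)$ with $\gamma q\in P(G)$, for then $(\gamma\alpha)\mu=(\gamma q)\nu$. Suppose there is none. Since $q\ne0$, the set
\[
K=\{\beta-\gamma q\mid\beta,\gamma\in P(G)\cup\{0\},\ (\beta,\gamma)\ne(0,0)\}\subset\R G
\]
is then a $G$-cone, with $G$-unit $1$. An eigenfunctional on $K$ would be a positive multiple of a positive character $\chi$ with $\chi(q)\le0$. But $\chi(q)=\chi(\alpha\mu)/\chi(\nu)>0$. So again there is a level function $v$ for a line action without a common fixed point, and we may assume $v(1)=0$.

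The function $a\mapsto\nu[a]$ maps $\R$ onto $\R$. Choose $a$ with $\nu[a]=0$, then $h\in\supp\nu$ with $h\cdot a=0$, and $g\in\supp q$ with $g\cdot0=q[0]$. Put
\[
\sigma=(g^{-1}q)_0\ne0,\qquad\nu'=(\nu h^{-1})_0\in P(G_0).
\]
Every element of the supports of $g^{-1}q$ and $\nu h^{-1}$ sends $0$ into $(-\infty,0]$. A product of two such elements fixes $0$ only if both do. Therefore
\[
\sigma\nu'=(g^{-1}q\nu h^{-1})_0=(g^{-1}\alpha\mu h^{-1})_0 .
\]
The left side is nonzero and the right side has nonnegative coefficients, so $\sigma\nu'\in P(G_0)$. By the induction hypothesis $\gamma\sigma\nu'=\beta\nu'$ for some $\gamma,\beta\in P(G_0)$. Hence $\gamma\sigma=\beta$, and $\gamma g^{-1}q=\beta+p$ with $p[0]<0$. We obtain
\[
(-\gamma g^{-1}q)+\beta+p^+=p^- .
\]
The left side lies in $K$, and $v\ge v(\beta)=0$ there. The right side is zero, or $v$ is negative there. This is a contradiction. \hfill$\square$

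\begin{theorem}\label{thC}
Let $G$ be a virtually polycyclic group or a discrete subgroup of $GL_n(\R)$. The equivalent statements $(a)$--$(e)$ of Theorem~\ref{thA} hold if and only if $G$ has a finite normal subgroup $T$ such that $G/T$ is triangular.
\end{theorem}

\textit{Proof.} \textit{Necessity.} Suppose that $G$ has common positive multiples. By Proposition~\ref{pr1}$(ii)$ the infinite dihedral group does not have them. It is a quotient of the free group of rank two, so $G$ has no nonabelian free subgroup. If $G$ is a discrete subgroup of $GL_n(\R)$, it is therefore virtually solvable by the Tits alternative \cite{Tit}. Discrete solvable subgroups of $GL_n(\R)$ are polycyclic (see \cite[Chapter~III]{Rag}). So in both cases $G$ is virtually polycyclic.

By Proposition~\ref{pr1}$(ii)$ the elements of finite order form a normal subgroup $T$. It is finitely generated and locally finite, hence finite. Replacing $G$ by $G/T$, assume that $G$ is torsion-free. We show by induction on the Hirsch length that $G$ is triangular.

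If $G\ne1$, it has a nontrivial free abelian normal subgroup $A$ \cite{Seg}. The elements of finite order in $G/A$ form a finite normal subgroup $H_1/A$. An element of $H_1$ acts on $A$ with finite order and, by Proposition~\ref{pr1}$(iii)$, with positive eigenvalues. So it acts trivially. Thus $A$ is central of finite index in $H_1$, and by Schur's theorem the commutator subgroup of $H_1$ is finite, hence trivial. So $H_1$ is free abelian, and $G$ acts on it with positive eigenvalues by Proposition~\ref{pr1}$(iii)$. The induction hypothesis applies to the torsion-free group $G/H_1$.

\textit{Sufficiency.} Combine Theorem~\ref{thB} with Proposition~\ref{pr1} and Theorem~\ref{thA}. \hfill$\square$

\smallskip
Theorem~\ref{thC} and Proposition~\ref{pr1}$(iii)$ give an explicit test in the simplest noncommutative case.

\begin{corollary}
Let $A\in GL_n(\Z)$. The statements of Theorem~\ref{thA} hold for $\Z^n\rtimes_A\Z$ if and only if all eigenvalues of $A$ are real and positive.
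\end{corollary}

For instance, they hold for $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and fail for its square root $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, although the first group has index two in the second.

\section*{Conclusion}

For every group, the invariant forms of the three characterizations of faces are equivalent to one another and to the existence of common positive multiples. For virtually polycyclic groups and discrete linear groups, Theorem~\ref{thC} decides when they hold. The answer depends on the eigenvalues of the group on its abelian factors and on the position of its torsion, and it is not determined by amenability or growth.

Property \eqref{ore} involves only finitely many group elements at a time. So by Proposition~\ref{pr1} and Theorem~\ref{thB}, the characterizations also hold for every group whose finitely generated subgroups are triangular modulo a locally finite normal subgroup. We have not classified all groups. In particular, Section~5 uses the Noetherian property of the group algebra, and the proof does not cover the solvable Baumslag--Solitar group $\Z[\frac12]\rtimes\Z$.

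\end{document}
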